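\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hsp}{\mathcal{H}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rh}{\widehat{r}_{k}}

\title{\textbf{A Short Proof of the Risk Bound for Spatial Functional
$k$-Nearest-Neighbour Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Bouka's pointwise risk bound for the
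functional $k$-nearest-neighbour ($k$-NN) estimator on a lattice, with
polynomially dependent covariates and errors. The original argument confines
the random bandwidth between two deterministic sequences and then estimates
the joint effect of the two dependence structures. Neither step is needed.
Because concentric balls are nested, the average error of the $k$ neighbours
is close in mean square to the average error of the whole sample, however the
errors depend on one another. The bound follows, under weaker hypotheses and
with one of its four terms removed.

The one lemma behind this proof also gives uniform consistency over compact
sets, using second moments only. For that result we assume a regularity
property of thin shells, which the original proof uses without listing it
among its hypotheses. An example with independent data shows that uniform
consistency can fail without it.
\end{abstract}

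\section{Introduction}

In functional regression a real response is predicted from a curve, regarded
as a point of a Hilbert space \citep{FerratyVieu2006}. When the curves are
recorded at the sites of a lattice, both the covariates and the errors may be
correlated over long distances.

The $k$-NN estimator $\rh(x)$ of the regression operator $r(x)$ averages the
responses of the $k$ curves closest to $x$. Its bandwidth is random and
depends on every covariate in the sample. The usual remedy, which goes back to
\citet{Collomb1980}, is to bracket this bandwidth between two deterministic
ones; see \citet{Burba2009} and \citet{KudraszowVieu2013} for independent
functional data. \citet{Bouka2026} follows this route on a lattice of $n$
sites. The main result of that paper, Theorem~4.1, states that for each
$\eta>0$,
\begin{equation}\label{eq:source}
\P\bigl(|\rh(x)-r(x)|>\eta\bigr)=O(R_n),\qquad
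R_n=\Bigl(\frac kn\Bigr)^{2s/d_f}+\frac1k+\rho_\alpha(n)
+\rho_{\alpha_\varepsilon}(n).
\end{equation}
Here $s$ is a H\"older exponent, $d_f$ is a small-ball exponent, and the last
two terms measure the dependence of the covariates and of the errors. We know
of no other proof of \eqref{eq:source}.

Our proof combines two older ideas. The first is to compare the $k$-NN ball
with the concentric ball of probability exactly $k/n$, as
\citet{DGKL1994} did for independent data. Balls of fixed probability are also
used in metric spaces by \citet{GPWW2026}. The second comes from random-design
regression with long-memory errors, where the memory is known to act mainly
through the sample mean of the errors
\citep{CsorgoMielniczuk1999,Yang2001,KulikLorek2011}.

Together they suggest writing the indicator $J_i$ that site $i$ is a neighbour
as
\[
J_i=\frac kn+\Bigl(Z_i-\frac kn\Bigr)+(J_i-Z_i),
\]
where $Z_i$ indicates the ball of probability $k/n$. When these weights are
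applied to the errors, each piece has a one-line estimate:
\begin{enumerate}
\item The constant gives the sample mean of the errors, which does not involve
the covariates.
\item The centred indicators are controlled by the covariances of the $Z_i$,
whatever the correlations of the errors.
\item The differences $J_i-Z_i$ all have the same sign, so their absolute
values add up to $|k-\sum_iZ_i|$. The same covariances control this quantity.
\end{enumerate}
Relative to \citet{Bouka2026}, we obtain (i) a proof of \eqref{eq:source}
without bandwidth sandwiching, (ii) a proof of the companion uniform
consistency theorem without exponential inequalities, under a shell condition
used tacitly there, and (iii) an example showing that this condition cannot
simply be omitted.

Section~\ref{s:framework} recalls the model. Sections~\ref{s:local}
and~\ref{s:pointwise} contain the whole proof of \eqref{eq:source}.
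Section~\ref{s:uniform} treats uniform convergence, and
Section~\ref{s:conclusions} concludes. The example is constructed in
Appendix~\ref{s:example}.

\section{Spatial Functional Framework and Assumptions}\label{s:framework}

Let $\mathbf X=(X_i)_{i\in\mathbb Z^d}$ be a strictly stationary field with
values in a separable Hilbert space $\Hsp$. The data are the pairs $(X_i,Y_i)$,
where
\[
Y_i=r(X_i)+\varepsilon_i,\qquad i\in\Lambda_L=\{1,\dots,L\}^d,\qquad
n=L^d\ge2,
\]
and $r:\Hsp\to\mathbb R$ is continuous. Sums over $i$ and $j$ run over
$\Lambda_L$. The number of neighbours $k=k_n$ satisfies $k\to\infty$ and
$k/n\to0$. For a target $x\in\Hsp$, put
\[
Z_i(x,h)=\1_{\{\|X_i-x\|\le h\}},\qquad F_x(h)=\P(\|X_0-x\|\le h).
\]
The hypotheses are those of \citet{Bouka2026}, with the same numbering.

\begin{assumption}[Absence of Ties]\label{a:ties}
The distribution function $F_x$ is continuous, and the distances $\|X_i-x\|$
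are almost surely distinct.
\end{assumption}

\begin{assumption}[H\"older Regularity]\label{a:holder}
For some $s,C_r,h_r>0$, we have $|r(u)-r(v)|\le C_r\|u-v\|^s$ whenever $u$ and
$v$ are within distance $h_r$ of $x$.
\end{assumption}

\begin{assumption}[Polynomial Small Balls]\label{a:ball}
For some $d_f,c_1,c_2,h_0>0$, we have $c_1h^{d_f}\le F_x(h)\le c_2h^{d_f}$ for
$0<h\le h_0$.
\end{assumption}

\begin{assumption}[Error Field]\label{a:errors}
The field $\varepsilon=(\varepsilon_i)$ is centred and independent of
$\mathbf X$. For some $\sigma,\alpha_\varepsilon>0$ and all $i,j$,
\[
|\E[\varepsilon_i\varepsilon_j]|\le\sigma^2(1+\|i-j\|)^{-\alpha_\varepsilon}.
\]
Every finite linear combination $W$ of the errors satisfies
$\E e^{W}\le e^{\E[W^2]/2}$.
\end{assumption}

\begin{assumption}[Indicator Covariance Decay]\label{a:cov}
For some $C_Z,\alpha>0$, all $h\le h_0$ and all $i\ne j$,
\[
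|\Cov(Z_i(x,h),Z_j(x,h))|\le C_ZF_x(h)^2(1+\|i-j\|)^{-\alpha}.
\]
\end{assumption}

\begin{remark}[Conventions]
We read the words ``strictly continuous'' in the original
Assumption~\ref{a:ties} as ``continuous''. The case $i=j$ of
Assumption~\ref{a:errors} records that $\sigma^2$ bounds the error variance,
as in equation~(41) of \citet{Bouka2026}. The sub-Gaussian condition is listed
for comparison only, and neither of our theorems uses it.
\end{remark}

\section{Concentration of Local Empirical Averages}\label{s:local}

Around any site there are $O(m^{d-1})$ sites at sup-norm distance $m-1$.
Hence, for $a>0$ and constants $K_a',K_a$ independent of $n$,
\begin{equation}\label{eq:lattice}
\frac1{n^2}\sum_{i,j}(1+\|i-j\|)^{-a}
\le\frac{K_a'}{n}\sum_{m=1}^{L}m^{d-1-a}\le K_a\rho_a(n),
\qquad
\rho_a(n)=
\begin{cases}
n^{-a/d},&a<d,\\
n^{-1}\log n,&a=d,\\
n^{-1},&a>d.
\end{cases}
\end{equation}
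For a real field $\xi=(\xi_i)$, define the local and global averages
\[
A_{x,h}(\xi)=\frac1{nF_x(h)}\sum_iZ_i(x,h)\,\xi_i,
\qquad
\bar\xi=\frac1n\sum_i\xi_i.
\]

\begin{lemma}[Local and Global Averages]\label{l:local}
Let $\xi$ be independent of $\mathbf X$, with $\E\xi_i^2\le\kappa^2$ for all
$i$. Under Assumption~\ref{a:cov}, if $h\le h_0$ and $F_x(h)>0$, then
\[
\E\bigl(A_{x,h}(\xi)-\bar\xi\,\bigr)^2
\le\kappa^2\Bigl(\frac1{nF_x(h)}+C_ZK_\alpha\rho_\alpha(n)\Bigr).
\]
\end{lemma}

\begin{proof}
Write $Z_i=Z_i(x,h)$. By independence, the left side equals
\[
\frac1{n^2F_x(h)^2}\sum_{i,j}\Cov(Z_i,Z_j)\,\E[\xi_i\xi_j],
\]
and $|\E[\xi_i\xi_j]|\le\kappa^2$. Each diagonal covariance is at most
$F_x(h)$. For the others, use Assumption~\ref{a:cov} and \eqref{eq:lattice}.
\end{proof}

We put $\Delta_n=1/k+C_ZK_\alpha\rho_\alpha(n)$. The bound in the lemma is at
most $\kappa^2\Delta_n$ whenever $nF_x(h)\ge k$.

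\section{Pointwise Error Analysis}\label{s:pointwise}

Let $h_n(x)$ be the $k$-th smallest of the distances $\|X_i-x\|$. The
estimator is
\[
\rh(x)=\frac1k\sum_iJ_i(x)Y_i,\qquad J_i(x)=Z_i\bigl(x,h_n(x)\bigr).
\]

\begin{theorem}[Pointwise Risk Bound]\label{t:pointwise}
Under Assumptions~\ref{a:ties}--\ref{a:cov}, for every $\eta>0$,
\[
\P\bigl(|\rh(x)-r(x)|>\eta\bigr)
=O\Bigl(\frac1k+\rho_\alpha(n)+\rho_{\alpha_\varepsilon}(n)\Bigr).
\]
In particular, \eqref{eq:source} holds.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,h_0]$ such that $|r(u)-r(x)|\le\eta/2$ for
$\|u-x\|\le\delta$, and take $n$ so large that $nF_x(\delta)\ge2k$. Write
$J_i=J_i(x)$. Almost surely $\sum_iJ_i=k$, so $\rh(x)-r(x)=B_n+V_n$ with
\[
B_n=\frac1k\sum_iJ_i\bigl(r(X_i)-r(x)\bigr),\qquad
V_n=\frac1k\sum_iJ_i\varepsilon_i.
\]

\paragraph{Part 1: The Bias.}
If $|B_n|>\eta/2$, some neighbour lies outside the ball of radius $\delta$.
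That ball then holds fewer than $k$ observations, so $A_{x,\delta}(1)<1/2$. By
Lemma~\ref{l:local} with $\xi\equiv1$ and Chebyshev's inequality, this has
probability at most $4\Delta_n$.

\paragraph{Part 2: The Noise.}
By continuity of $F_x$, choose $h\le\delta$ with $nF_x(h)=k$, and put
$w_i=(J_i-Z_i(x,h))/k$. Of two concentric balls, one contains the other. So in
every sample the $w_i$ are all nonnegative or all nonpositive, and
\[
\sum_i|w_i|=\Bigl|\sum_iw_i\Bigr|=|1-A_{x,h}(1)|.
\]
The $w_i$ are functions of $\mathbf X$, hence independent of the errors.
Therefore
\[
\E\bigl(V_n-A_{x,h}(\varepsilon)\bigr)^2
=\sum_{i,j}\E[w_iw_j]\,\E[\varepsilon_i\varepsilon_j]
\le\sigma^2\,\E\Bigl(\sum_i|w_i|\Bigr)^2\le\sigma^2\Delta_n,
\]
by Lemma~\ref{l:local} with $\xi\equiv1$. With $\xi=\varepsilon$, the lemma
gives $\E(A_{x,h}(\varepsilon)-\bar\varepsilon)^2\le\sigma^2\Delta_n$. The
triangle inequality in $L^2$ and the lattice sum \eqref{eq:lattice} now give,
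respectively,
\begin{equation}\label{eq:noise}
\E(V_n-\bar\varepsilon)^2\le4\sigma^2\Delta_n
\qquad\text{and}\qquad
\E\bar\varepsilon^{\,2}\le
\sigma^2K_{\alpha_\varepsilon}\rho_{\alpha_\varepsilon}(n).
\end{equation}
Since $\P(|V_n|>\eta/2)\le4\eta^{-2}\E V_n^2$, we conclude that
\begin{equation}\label{eq:explicit}
\P\bigl(|\rh(x)-r(x)|>\eta\bigr)\le4\Delta_n+\frac{8\sigma^2}{\eta^2}
\bigl(4\Delta_n+K_{\alpha_\varepsilon}\rho_{\alpha_\varepsilon}(n)\bigr),
\end{equation}
which is of the stated order.
\end{proof}

\begin{remark}[Comparison with the Original Proof]
The lattice sum, the case $\xi\equiv1$ of Lemma~\ref{l:local} and the counting
argument of Part~1 also occur in \citet{Bouka2026}, although here the counting
argument is needed only for one fixed ball. The two-sided localisation of
$h_n(x)$ (Lemma~3.2 and Proposition~3.1 there) has disappeared. So have the
restriction of the noise to a good event, the domination of its conditional
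variance, and the expansion of pair probabilities that produces a lattice sum
with exponent $\alpha+\alpha_\varepsilon$ (equations (41)--(46) there). From
Assumptions~\ref{a:holder} and~\ref{a:ball} we used only that $r$ is
continuous at $x$ and that $F_x(\delta)>0$ for $\delta>0$.
\end{remark}

The exponents $s$ and $d_f$ matter when $\eta$ shrinks with $n$, or when the
loss is the squared error. The same estimates cover both cases.

\begin{corollary}[Rates and Choice of $k$]
Under Assumptions~\ref{a:ties}--\ref{a:cov}, we have
$\rh(x)-r(x)=O_P(R_n^{1/2})$. If $r$ is bounded, then also
$\E(\rh(x)-r(x))^2=O(R_n)$. For $\alpha,\alpha_\varepsilon>d$ and
$k\asymp n^{2s/(2s+d_f)}$, these bounds and \eqref{eq:source} hold with
$R_n\asymp n^{-2s/(2s+d_f)}$.
\end{corollary}

\begin{proof}
Let $\delta_n=(2k/(c_1n))^{1/d_f}$. Once $\delta_n\le\min(h_0,h_r)$, the
preceding proof applies with $\delta=\delta_n$ and any
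$\eta\ge2C_r\delta_n^s$. For $\eta=TR_n^{1/2}$ with $T$ large, the right side
of \eqref{eq:explicit} is $4\Delta_n+O(T^{-2})$, which proves the first claim.
For $\eta=2C_r\delta_n^s$, Part~1 gives
$\E B_n^2\le C_r^2\delta_n^{2s}+16\|r\|_\infty^2\Delta_n$. Together with
\eqref{eq:noise}, this proves the second. The third follows by substitution.
\end{proof}

\section{Uniform Convergence over Compact Subsets}\label{s:uniform}

Let $\Cset\subset\Hsp$ be compact, and suppose that
Assumptions~\ref{a:ties}--\ref{a:cov} hold at every $x\in\Cset$ with common
constants. Let $N$ be the least number of balls of radius $\epsilon_n$, with
centres in $\Cset$, that cover $\Cset$. Theorem~5.3 of \citet{Bouka2026}
asserts uniform consistency on $\Cset$ under the condition
\begin{equation}\label{eq:sourceU}
N\Bigl(\Bigl(\frac kn\Bigr)^{2s/d_f}+\frac1k+\rho_\alpha(n)\Bigr)\to0,
\qquad
\Bigl(\frac1k+\rho_{\alpha_\varepsilon}(n)\Bigr)\log N\to0,
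\end{equation}
where $\epsilon_n=n^{-\gamma}$ with $\gamma$ large.

Appendix~B of that paper also uses an expansion of the form
$F_x(h+\epsilon)-F_x(h-\epsilon)=O(\epsilon h^{d_f-1})$, which does not follow
from Assumption~\ref{a:ball}. For $h\asymp(k/n)^{1/d_f}$ and
$\gamma\ge1/d_f$ we have $\epsilon_n/h\to0$, so the expansion implies the
following condition.

\begin{assumption}[Thin Shells]\label{a:shell}
Uniformly over $x\in\Cset$ and over the radii $h$ with
$k/2\le nF_x(h)\le2k$,
\[
F_x(h+2\epsilon_n)-F_x(h-2\epsilon_n)=o(k/n).
\]
\end{assumption}

The memory of the errors enters only through $\bar\varepsilon$, which is the
same at every target. It therefore stays out of the union bound, and
Chebyshev's inequality is enough.

\begin{theorem}[Uniform Consistency]\label{t:uniform}
In the setting above, suppose that Assumption~\ref{a:shell} holds and that
$N\Delta_n\to0$, as is the case under \eqref{eq:sourceU}. Then
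\[
\sup_{x\in\Cset}|\rh(x)-r(x)|=o_P(1).
\]
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1/4)$. Let $\xi$ be any of three nonnegative fields: the
constant $1$, the positive part of $\varepsilon$, or the negative part of
$\varepsilon$.

\paragraph{Step 1: The Centres.}
For each centre $z$ choose radii $a<b$ with $nF_z(a)=(1-\theta)k$ and
$nF_z(b)=(1+\theta)k$. Put $a'=a-2\epsilon_n$ and $b'=b+2\epsilon_n$. By
Assumption~\ref{a:shell}, $nF_z(a')/k\to1-\theta$ and $nF_z(b')/k\to1+\theta$
uniformly in $z$. In particular, $\max_zb'\to0$ by Assumption~\ref{a:ball}.
For large $n$, the bound of Lemma~\ref{l:local} is thus $O(\Delta_n)$ for each
of these $4N$ balls. Since $N\Delta_n\to0$, Chebyshev's inequality and a union
bound give
\begin{equation}\label{eq:net}
\max_z\ \max_{h\in\{a',a,b,b'\}}|A_{z,h}(\xi)-\bar\xi\,|=o_P(1).
\end{equation}

\paragraph{Step 2: The Other Targets.}
By \eqref{eq:net} with $\xi\equiv1$, with probability tending to one we have
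$a<h_n(z)\le b$ for all centres $z$. If $\|x-z\|\le\epsilon_n$, moving from
$z$ to $x$ changes every distance, and hence the $k$-th smallest, by at most
$\epsilon_n$. On this event, therefore, $h_n(x)\le b'$ and
\[
Z_i(z,a')\le J_i(x)\le Z_i(z,b')\qquad\text{for all }i.
\]
Multiply by $\xi_i/k$, sum over $i$ and apply \eqref{eq:net}. As
$\E\bar\xi\le\max(1,\sigma)$, we obtain
\[
\sup_{x\in\Cset}\Bigl|\frac1k\sum_iJ_i(x)\xi_i-\bar\xi\,\Bigr|
\le\theta\bar\xi+o_P(1),
\]
and the left side is $o_P(1)$ because $\theta$ is arbitrary. Hence, uniformly
on $\Cset$,
\[
h_n(x)=o_P(1),\qquad
\frac1k\sum_iJ_i(x)=1+o_P(1),\qquad
\frac1k\sum_iJ_i(x)\varepsilon_i=\bar\varepsilon+o_P(1).
\]
The first two relations, Assumption~\ref{a:holder} and the boundedness of $r$
on $\Cset$ give $k^{-1}\sum_iJ_i(x)r(X_i)=r(x)+o_P(1)$ uniformly. Finally,
$\bar\varepsilon=o_P(1)$ by \eqref{eq:noise}.
\end{proof}

Without a further hypothesis such as Assumption~\ref{a:shell}, the uniform
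statement is false. The following is proved in Appendix~\ref{s:example}.

\begin{proposition}[Failure without Shell Regularity]\label{p:example}
There are i.i.d.\ covariates in $\ell^2$, i.i.d.\ errors, a compact set
$\Cset$ and a sequence $k_n$ with the following properties. With $r\equiv0$,
Assumptions~\ref{a:ties}--\ref{a:cov} hold on $\Cset$ with common constants.
For $\epsilon_n=n^{-\gamma}$ and every $\gamma>0$, we have $N=O(\log n)$ and
\eqref{eq:sourceU} holds. Nevertheless,
$\P(\sup_{x\in\Cset}|\rh(x)|>1/6)\to1$ along a subsequence.
\end{proposition}

\section{Conclusions and Perspectives}\label{s:conclusions}

The risk bound rests on the inequality
$\E(V_n-\bar\varepsilon)^2\le4\sigma^2\Delta_n$, which holds for arbitrary
correlations among the errors. This inequality also gives a lower bound: if
$\E\bar\varepsilon^{\,2}/\Delta_n\to\infty$, then
$\E V_n^2\sim\E\bar\varepsilon^{\,2}$. For $d=2$ and positive error
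covariances of order $(1+\|i-j\|)^{-1/2}$, the latter quantity has order
$n^{-1/4}$, in line with the slope $0.243$ in the simulations of
\citet{Bouka2026}. The lattice was used only in \eqref{eq:lattice}, so the
proofs carry over to any set of sites on which the two covariance sums can be
bounded.

\appendix
\section{Proof of Proposition~\ref{p:example}}\label{s:example}

The example places many orthogonal directions at almost the same distance from
the origin, so that a tiny displacement of the target can select any subset of
them. It is in the spirit of the infinite-dimensional counterexamples to
$k$-NN consistency discussed by \citet{CerouGuyader2006}.

\begin{proof}
Take $d=2$, $k=\lfloor5L/4\rfloor$ and $r\equiv0$. Let the errors be
independent uniform signs, independent of the covariates.

\paragraph{Step 1: Construction.}
Let $(e_l)$ be the standard basis of $\ell^2$. For a finite nonempty set $S$
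of indices, put $u_S=|S|^{-1/2}\sum_{l\in S}e_l$. The $X_i$ are independent
copies of
\[
X=2^{-M}(1+\tau_MU)\,\Theta_M.
\]
Here $M$, $U$ and the unit vectors $\Theta_m$ are independent, $U$ is uniform
on $[0,1]$, and $\P(M=m)=2^{-m}$ for $m\ge1$. We call $M$ the level of $X$.

For even $m$, let $\tau_m=1/4$ and let $\Theta_m$ be deterministic, with
$\Theta_2,\Theta_4,\dots$ listing each $u_S$ infinitely often. Put
\[
\Cset=\{0\}\cup\{2^{-m}\Theta_m: m\text{ even}\}.
\]

For odd $m$, let $\Theta_m$ be uniform on $\{e_1,\dots,e_{8^m}\}$. For each
nonempty $S\subset\{1,\dots,8^m\}$, fix a point $x_{m,S}\in\Cset$ that is a
positive multiple of $u_S$ and has norm at most $2^{-m}/8$. Choose
$\tau_m\in(0,1/4]$ so small that, for all these $S$ and all
$t,t'\in[2^{-m},2^{-m}(1+\tau_m)]$,
\begin{equation}\label{eq:select}
\|te_l-x_{m,S}\|<\|t'e_{l'}-x_{m,S}\|
\qquad\text{whenever }l\in S,\ l'\notin S.
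\end{equation}
This is possible because there are finitely many $S$, and the difference of
the squared distances is $t^2-t'^2-2t\|x_{m,S}\|\,|S|^{-1/2}$.

\paragraph{Step 2: Verification of the Assumptions.}
The law of $X$ is a mixture of uniform laws on segments, and a sphere meets a
segment in at most two points. With independence, this gives
Assumption~\ref{a:ties}. Assumptions~\ref{a:holder}, \ref{a:errors}
and~\ref{a:cov} hold with $s=\sigma=1$ and $\alpha=\alpha_\varepsilon=3$.

Level $m$ has mass $2^{-m}$ and norms in $[2^{-m},\frac54\,2^{-m}]$. Summing
over levels gives $F_0(h)\le2h$ for all $h>0$, and $F_0(h)\ge4h/5$ for
$0<h\le1$. Now let $x=t\Theta_m$ with $m$ even and $t=2^{-m}$. Level $m$ is a
segment of length $t/4$ and mass $t$ that starts at $x$, and all other levels
are at distance at least $3t/8$ from $x$. Thus $F_x(h)=4h$ for $0<h\le t/4$.
For $h\ge t/4$ we have $F_x(h)\le F_0(5h)\le10h$, and
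\[
F_x(h)\ge t\ge h/2\quad(t/4\le h\le2t),\qquad
F_x(h)\ge F_0(h/2)\ge2h/5\quad(2t\le h\le1).
\]
So Assumption~\ref{a:ball} holds on $\Cset$ with $d_f=h_0=1$, $c_1=2/5$ and
$c_2=10$. The set $\Cset$ is compact, and only $O(\log n)$ of its points have
norm at least $n^{-\gamma}$. Hence $N=O(\log n)$, and \eqref{eq:sourceU}
follows from $k\asymp n^{1/2}$.

\paragraph{Step 3: Failure of Uniform Convergence.}
Let $L=2^m$ with $m$ odd and $m\to\infty$. The number $T$ of observations of
level greater than $m$ is binomial with mean $L$, so $T=(1+o_P(1))L$.
Similarly, for each sign there are $(1/2+o_P(1))L$ observations of level $m$
whose error has that sign. The probability that two observations of level $m$
share a direction is at most $n^24^{-m}8^{-m}=2^{-m}$. Let $S^\pm$ be the set
of direction indices of the level-$m$ observations with error $\pm1$. With
probability tending to one these two sets are nonempty and disjoint, and we
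put $x^\pm=x_{m,S^\pm}$.

Measure distances from $x^\pm$ in units of $2^{-m}$. They are at most $3/4$
for levels greater than $m$, between $7/8$ and $11/8$ for level $m$, and at
least $15/8$ for levels less than $m$. So, with probability tending to one,
the neighbours of $x^\pm$ are the $T$ observations of level greater than $m$
together with $k-T=(1/4+o_P(1))L$ observations of level $m$. By
\eqref{eq:select}, the latter all have error $\pm1$. On this event,
\[
\rh(x^+)-\rh(x^-)=\frac{2(k-T)}{k}=\frac25+o_P(1).
\]
Hence $\sup_{x\in\Cset}|\rh(x)|\ge1/5-o_P(1)$ along this subsequence.
\end{proof}

\end{document}
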